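# Near-Tight Communication Bounds for Executing Safe Multi-agent Policies on Lattice-like Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that cooperate under safety constraints must exchange information while they act, and it has been an open question how much. We determine the worst-case amount for finite discounted games with local rewards, expected-cost constraints, a safety margin $\sigma$, and dynamics satisfying the Dobrushin condition used in scalable safe multi-agent reinforcement learning (MARL). The network is lattice-like, for example a chain or grid of side at least $1/(\sigma\varepsilon)$, and $\sigma\varepsilon$ is small. Agents know the model, share a random seed, and have at most $q$ local states and actions. For $q\ge(\sigma\varepsilon)^{-8}$, we prove that $\Theta(\log q/(\sigma\varepsilon))$ bits per agent per step are necessary and sufficient to satisfy every constraint and come within $\varepsilon$ of the centralized optimum. With only 12 local states and actions, the same rate holds up to a polylogarithmic factor. The lower bounds allow arbitrary interaction, memory and computation. The upper bound needs no assumption on the optimal policy. Neither depends on the number of agents.

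## 1 Introduction

Vehicle platoons, power grids and modular robots are run by many controllers joined by links of limited capacity. Each controller has safety requirements that depend on what the others do. A designer therefore needs to know how much traffic the links must carry for the team to be safe and nearly as good as a central controller.

Two lines of work address this need. The first trains agents to use a prescribed bandwidth and evaluates them empirically [7]. The second exploits spatial decay in the dynamics and gives each agent the states within $\kappa$ hops [3, 4, 5, 6]. Neither shows what the best possible use of a communication budget would achieve.

Zhang et al. [1] combine the second approach with constrained trust region updates. They assume that both dynamics and policies have exponentially decaying dependence on distant agents, and state truncation errors of order $e^{-\beta\kappa}$. In their Appendix E.1 they leave open the relationship between the amount of communication and performance. Their bound suggests that a polylogarithmic amount in $1/\varepsilon$ might suffice on a grid.

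We answer this question for communication during execution, keeping their assumption on the dynamics and dropping the one on policies. Throughout, rewards and costs are local, constraints are in expectation with margin $\sigma$, and agents know the model and share a seed. Our contributions are the following.

- We prove that on large lattice-like networks (Definition 2.3), for small $\sigma\varepsilon$ and local alphabets of size $q\ge(\sigma\varepsilon)^{-8}$, safe $\varepsilon$-optimal control needs $\Omega(\log q/(\sigma\varepsilon))$ bits per agent per step in the worst case. This holds for every protocol and for any fixed positive coupling strength.

- We obtain the same bound, up to a polylogarithmic factor, with 12 local states and actions, even on a chain. The construction uses lookahead: an expectation over the next state lets a binary action compare two long words.

- We give a protocol with $O(\log q/(\sigma\varepsilon))$ bits that satisfies every constraint exactly, for every $q$. It competes with all centralized policies, however sensitive they are to distant states.

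In the large-alphabet regime, the product of optimality gap, safety margin and communication is thus of the order of the number of bits in one local state.

## 2 Preliminaries

### 2.1 Constrained Markov game

The $n$ agents are the vertices of a connected graph $\mathcal G$ with distance $d$. Agent $i$ has at most $q$ states and at most $q$ actions, and we write $z^i=(s^i,a^i)$. The initial distribution is arbitrary, and $P(\mathbf s'\mid\mathbf z)=\prod_iP^i(s'^i\mid\mathbf z)$. Agent $i$ has a reward $r^i(z^i)$ and finitely many costs $C^i_j(z^i)$, all in $[0,1]$. Logarithms have base 2.

Fix $\gamma\in(0,1)$ and write $\langle Y_t\rangle=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb EY_t$. Define

$$J(\pi)=\Big\langle\frac1n\sum_ir^i(z^i_t)\Big\rangle,\qquad J^i_j(\pi)=\big\langle C^i_j(z^i_t)\big\rangle .$$

A policy is *safe* if $J^i_j(\pi)\le c^i_j$ for all $i,j$. A *centralized* policy may use the whole history and correlate all actions. Let $J^*$ be the largest return of a safe centralized policy; the maximum is attained [22]. A policy is *$\varepsilon$-optimal* if $J(\pi)\ge J^*-\varepsilon$.

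**Assumption 2.1** (Safety margin). Some centralized policy has $J^i_j\le c^i_j-\sigma$ for all $i,j$, where $\sigma\in(0,1/2]$.

### 2.2 Spatial correlation decay

Let $W^{ij}$ be the largest total variation distance between $P^i(\cdot\mid\mathbf z)$ and $P^i(\cdot\mid\mathbf z')$ when $\mathbf z,\mathbf z'$ differ only at agent $j$.

**Assumption 2.2** (Decay of the dynamics). For constants $\beta>0$ and $\zeta\in(0,1/\gamma)$,

$$\max_i\sum_je^{\beta d(i,j)}W^{ij}\le\zeta .$$

This is [1, Assumption 2.1], with total variation in place of the $\ell_1$ norm.

**Definition 2.3** (Lattice-like network). For positive integers $\chi,m$, we call $\mathcal G$ a *$(\chi,m)$-network* if both conditions below hold.

1. For every integer $\kappa\ge1$ there is a random partition of the agents into clusters that cuts each edge with probability at most $\chi/\kappa$. Each cluster lies within distance $\kappa$ of some agent, its *leader*.
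2. At least half of the agents are covered by vertex-disjoint shortest paths with at least $m$ agents each.

Section 4 gives examples.

### 2.3 Communication protocols

In a *protocol*, agents know the model and hold a shared seed $\omega$ and private seeds. At each step they observe their own states, exchange messages with neighbors for any finite number of rounds, and then act. Message alphabets are finite. Memory and computation are unrestricted.

Let $M_{e,t}$ record everything that passes over edge $e$ at step $t$, including which rounds are silent. The *communication* of a protocol $\pi$ is

$$b(\pi)=\frac{1-\gamma}{n}\sum_{t\ge0}\gamma^t\sum_eH(M_{e,t}\mid\omega,M_{e,0},\dots,M_{e,t-1}).\tag{1}$$

Entropy is at most the expected length of any prefix-free encoding, so lower bounds on $b$ are lower bounds on bits. Our upper bound counts bits actually sent on a fixed schedule. A bit is charged once for each link it crosses.

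For a given game, take the infimum of $b(\pi)$ over safe $\varepsilon$-optimal protocols. Let $B_{\mathcal G}(q,\sigma,\varepsilon)$ be the supremum of this quantity over games on $\mathcal G$ that satisfy Assumptions 2.1 and 2.2.

## 3 Communication bounds for constrained policy execution

We first bound the information needed for a two-party search problem and embed many copies of that problem in a network. We then state the matching upper bound, the main theorem and the protocol.

### 3.1 Information needed for coordination

Alice and Bob hold independent finite random inputs $A,B$, which determine subsets $\Gamma,\Gamma'$ of a finite universe. They alternate messages and may use private randomness. Call a random set $\Gamma$ *$(K,D)$-evasive*, for a positive integer $K$, if

$$\Pr(x\in\Gamma)<\frac1{32K}\ \text{ for all }x,\qquad\Pr(|\Gamma\cap X|\ge K)\le2^{-D}\ \text{ whenever }|X|\le2^{10}K^2 .$$

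**Lemma 3.1** (Information cost of a common element). *If $\Gamma,\Gamma'$ are $(K,D)$-evasive and the transcript $M$ determines an element $x$, then*

$$\Pr(x\in\Gamma\cap\Gamma')\le\frac16+\frac{I(A,B;M)+2}{D}.$$

The proof is in Appendix B.1. To apply the lemma, let $N\ge2^{25}$ be a power of two. Let $R$ be either $1$ or a power of two that is at least $2^{58}$. Let $\mathbb F$ be the field with $(NR)^2$ elements, and set

$$D=2^{-15}N\log(2R).\tag{2}$$

An *item* is an $R$-tuple of pairwise independent uniform elements of $\mathbb F$.

If $10\chi h\le m$, we can cut the paths of Definition 2.3 into at least $n/(40\chi h)$ disjoint shortest paths with $10\chi h$ agents each. We call these *blocks*. The first and last $h$ agents of a block form its *left* and *right segments*.

**Definition 3.2.** An *intersection game* with segment length $h$ and penalty $u$ consists of dynamics and losses $\ell^i(z^i)\in[0,1]$ with the following properties.

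1. The state of each segment agent contains a *fresh symbol*. The fresh symbols at a given step are independent of each other, of the rest of the state, and of the past.
2. The fresh symbols of each segment determine $N$ independent items. The entries of these items form a set $\Gamma_t$ for the left segment and $\Gamma'_t$ for the right.
3. The current states and actions of the left segment determine a *guess* $x_t\in\mathbb F$.
4. Write $L^i(\pi)=\langle\ell^i(z^i_t)\rangle$. There is a centralized policy $\pi^\circ$ such that every policy $\pi$ satisfies

$$\sum_i\big(L^i(\pi)-L^i(\pi^\circ)\big)\ge u\sum_{\text{blocks}}\big\langle\mathbf 1\{\Gamma_t\cap\Gamma'_t\ne\emptyset,\ x_t\notin\Gamma_t\cap\Gamma'_t\}\big\rangle .\tag{3}$$

**Proposition 3.3.** *In an intersection game on a $(\chi,m)$-network, every protocol with $b(\pi)\le D/(480\chi)$ satisfies*

$$\frac1n\sum_i\big(L^i(\pi)-L^i(\pi^\circ)\big)\ge\frac{u}{240\chi h}.$$

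The proof is in Appendix B.2. It covers protocols that route around blocks, code several blocks jointly, or signal through the environment. The next proposition shows that intersection games exist under arbitrarily weak coupling.

**Proposition 3.4.** *Let $p=e^{-\beta}\min\{\zeta,1\}/5$. Provided $10\chi h\le m$, a $(\chi,m)$-network carries intersection games that satisfy Assumption 2.2 and have the following parameters.*

*(i) For $R\ge2^{58}$: $h=N$ and $u=\gamma p$, with at most $2(NR)^4$ states and $2(NR)^2$ actions per agent.*

*(ii) For $R=1$ and $w=2\log N$: $h=Nw$ and $u=\gamma^2p^3/(27648\,w^{10})$, with at most 12 states and 6 actions per agent.*

The proofs are in Appendices B.3 and B.4. Part (ii) needs more than a static construction. On a chain, dynamic programming optimizes a sum of nearest-neighbor terms with $O(q\log(1/\varepsilon))$ bits per link. We therefore make the value of today's action depend on a decision taken tomorrow, after new randomness has arrived.

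### 3.2 The relationship between communication and performance

**Proposition 3.5.** *Suppose Assumptions 2.1 and 2.2 and condition 1 of Definition 2.3 hold. For an integer $\kappa\ge1$, put*

$$\delta=\frac{\gamma\zeta\chi}{\beta(1-\gamma\zeta)\kappa}.$$

*If $\delta\le\sigma$, there is a safe $(2\delta/\sigma)$-optimal protocol that sends at most $2\kappa n\lceil\log q\rceil$ bits in total at each step.*

The proof is in Appendix B.5. Combining the three propositions gives the main result.

**Theorem 3.6.** *There are positive constants $c,C,\Lambda_0$, depending only on $\gamma,\beta,\zeta,\chi$, with the following property. Let $\sigma\in(0,1/2]$, $\varepsilon\in(0,1)$ and $\Lambda=1/(\sigma\varepsilon)\ge\Lambda_0$. Let $\mathcal G$ be a $(\chi,m)$-network with $m\ge\Lambda$. Then*

$$\begin{aligned}
B_{\mathcal G}(q,\sigma,\varepsilon)&\le C\,\Lambda\log q&&\text{for all }q\ge2,\\
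B_{\mathcal G}(q,\sigma,\varepsilon)&\ge c\,\Lambda\log q&&\text{for all }q\ge\Lambda^8,\\
B_{\mathcal G}(q,\sigma,\varepsilon)&\ge c\,\Lambda/\log^{11}\Lambda&&\text{for all }q\ge12 .
\end{aligned}$$

*The lower bounds hold already for games with nearest-neighbor dynamics, independent initial states and one constraint per agent.*

The proof is in Appendix B.6. Since the lower bounds hold for agents who know the model, they apply to the output of any learning algorithm.

### 3.3 Algorithm

Fix a partition and bounded local losses $\ell^i$. The leader of cluster $S$ treats the agents outside $S$ as an adversary. It solves the robust Bellman equation [17]

$$V_S(s_S)=\min_{a_S}\Big[(1-\gamma)\sum_{i\in S}\ell^i(z^i)+\gamma\max_{z_{-S}}\sum_{s'_S}V_S(s'_S)\prod_{i\in S}P^i(s'^i\mid z_S,z_{-S})\Big].\tag{4}$$

The right side is a $\gamma$-contraction, so the solution is unique. Let $\pi_S(s_S)$ be a minimizer.

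A *leader policy* is a partition together with one map from cluster states to cluster actions for each cluster. Appendix B.5 uses (4), with Lagrangian losses, to show that a suitable distribution over leader policies exists. It is executed as follows.

**Algorithm 1** (Leader protocol).

1. At the start of the episode, draw a leader policy using the shared seed.
2. At each step, every agent sends its state to its leader along a shortest path.
3. Each leader computes its cluster's actions and returns them along the same paths.

## 4 Examples

A box of side $m$ in $\mathbb Z^k$ is a $(k,m)$-network. For condition 1, use randomly shifted cubes of side $2\lfloor\kappa/k\rfloor+1$. For condition 2, use the rows. Theorem 3.6 therefore gives the same rate on chains, planar grids and grids of any fixed dimension.

Condition 1 also holds with constant $\chi$ for graphs excluding a fixed minor [14] and graphs of bounded doubling dimension [15]. The theorem applies to these whenever they contain enough long shortest paths. Some such requirement is necessary, because a single leader needs only $2\lceil\log q\rceil\operatorname{diam}(\mathcal G)$ bits per agent.

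On a box in $\mathbb Z^k$, any $\kappa$-hop policy can be executed with $(2\kappa+1)^k\lceil\log q\rceil$ bits per agent, by forwarding each state along a spanning tree of its ball. Hence, in the 12-state games of Theorem 3.6, a safe $\varepsilon$-optimal $\kappa$-hop policy needs $(2\kappa+1)^k=\Omega(\Lambda/\log^{11}\Lambda)$. Decay of the dynamics alone thus cannot make the gap to the centralized optimum exponentially small in $\kappa$.

## 5 Related work

### 5.1 Safe and scalable MARL

Sequential constrained trust region updates were introduced in [2] and localized in [1]. Ying et al. [3] prove convergence to stationary points over $\kappa$-hop policies. These localization results build on the value decay of [4], which is refined in [6]. For unconstrained entropy-regularized problems under a structural assumption, [5] bounds the gap between $\kappa$-hop and centralized policies by an inverse polynomial in $\kappa$. All of these results are guarantees for particular architectures.

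### 5.2 Communication in control and learning

Goldman and Zilberstein [8] classify the complexity of planning with costly messages. Ren et al. [9] apply bounds for distributed function computation to control. Adalat et al. [10] synthesize safe controllers with minimum communication for a given model. Communication during training is studied in [11, 12]. In particular, [11] proves round and bit lower bounds for computing a value function from distributed data. Hutchcroft et al. [13] relate coordination with a bounded communication radius to amenability, using clusters with leaders. To our knowledge, no earlier work gives matching bounds on execution bits as a function of the optimality gap and safety margin.

### 5.3 Sources of the techniques

Solving subproblems on random clusters is standard in distributed optimization [16]. We add the coupling in Appendix B.5, which removes any regularity requirement on the competing policy.

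Set disjointness under product distributions goes back to [19]; see also [23]. For $R=1$, our two-party bound has the same square-root order as in [19]. Direct sums through information come from [20], and averaging two-party bounds over network cuts is used in [21].

Lemma 3.1 is closest to an argument of Göös et al. [18]. They observe that a candidate which first becomes plausible for one party is unlikely to be valid for the other, and they bound transcript length. Our version uses posterior probabilities and stops each list after $K$ true entries. This yields a bound on information, which can be summed over blocks.

## 6 Conclusion

Under spatial decay of the dynamics on large lattice-like networks, safe $\varepsilon$-optimal execution costs $\Theta(\log q/(\sigma\varepsilon))$ bits per agent per step in the worst case. This order is exact for polynomially large alphabets and holds up to a polylogarithmic factor for fixed alphabets of size at least 12. In the first regime, no message design improves the worst-case cost of random clusters with leaders by more than a constant factor.

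## References

[1] L. Zhang, L. Li, W. Wei, H. Song, Y. Yang, and J. Liang. Scalable constrained policy optimization for safe multi-agent reinforcement learning. In *NeurIPS*, 2024.

[2] S. Gu, J. G. Kuba, Y. Chen, Y. Du, L. Yang, A. Knoll, and Y. Yang. Safe multi-agent reinforcement learning for multi-robot control. *Artificial Intelligence*, 319, 2023.

[3] D. Ying, Y. Zhang, Y. Ding, A. Koppel, and J. Lavaei. Scalable primal-dual actor-critic method for safe multi-agent RL with general utilities. In *NeurIPS*, 2023.

[4] G. Qu, A. Wierman, and N. Li. Scalable reinforcement learning for multi-agent networked systems. arXiv:1912.02906, 2019.

[5] Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, and A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116, 2022.

[6] S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.

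[7] A. Canesse, B. Goupil, J. Read, and S. Vanier. Decoupling communication from policy: Robust MARL under bandwidth constraints. arXiv:2605.21085, 2026.

[8] C. V. Goldman and S. Zilberstein. Decentralized control of cooperative systems: Categorization and complexity analysis. *JAIR*, 22, 2004.

[9] J. Ren, S. Torabi, and J. M. Walsh. A framework for rate efficient control of distributed discrete systems. arXiv:1704.08931, 2017.

[10] O. Adalat, E. Hamel-De le Court, and F. Belardinelli. Contract-enabled communication for safe multi-agent reinforcement learning. arXiv:2612.00538, 2026.

[11] I. F. Shihab. Locality, not spectral mixing, governs direct propagation in distributed offline dynamic programming. arXiv:2604.18615, 2026.

[12] N. Xiong and A. Singh. Cooperative multi-agent RL with communication constraints. arXiv:2601.12518, 2026.

[13] T. Hutchcroft, O. Rospuskova, and O. Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571, 2026.

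[14] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *STOC*, 1993.

[15] A. Gupta, R. Krauthgamer, and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. In *FOCS*, 2003.

[16] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. *Journal of the ACM*, 63, 2016.

[17] G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30, 2005.

[18] M. Göös, T. Gur, S. Jain, and J. Li. Quantum communication advantage in TFNP. arXiv:2411.03296, 2024.

[19] L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In *FOCS*, 1986.

[20] A. Chakrabarti, Y. Shi, A. Wirth, and A. Yao. Informational complexity and the direct sum problem for simultaneous message complexity. In *FOCS*, 2001.

[21] A. Chattopadhyay, J. Radhakrishnan, and A. Rudra. Topology matters in communication. In *FOCS*, 2014.

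[22] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

[23] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Communication complexity of disjointness under product distributions. arXiv:2603.19490, 2026.

## A Preliminary lemmas

The first lemma is standard.

**Lemma A.1.** *Let $E$ be an event determined by $(A,M)$. If $E$ has probability at most $2^{-D}$ when $A$ and $M$ are drawn independently from their marginals, then $\Pr(E)\le(I(A;M)+1)/D$.*

*Proof.* By data processing, $I(A;M)$ is at least the relative entropy between the two laws of $\mathbf 1_E$. That is at least $D\Pr(E)-1$. $\square$

**Lemma A.2.** *Let $N,R,D$ be as in Section 3.1. Let $\Gamma,\Gamma'$ be the sets of entries of two independent families of $N$ independent items. Then $\Pr(\Gamma\cap\Gamma'\neq\emptyset)\ge1/2$, both sets are $(2^{-12}NR,D)$-evasive, and $2+\log|\mathbb F|\le D/12$.*

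*Proof.* Each family has $NR$ pairwise independent uniform entries. Let $Z$ count the pairs of positions, one in each family, with equal entries. Its $(NR)^2=|\mathbb F|$ indicators are pairwise independent with mean $1/|\mathbb F|$. So $\mathbb EZ=1$ and $\mathbb EZ^2\le2$, which gives $\Pr(Z>0)\ge1/2$.

Put $\eta=2^{-12}$ and $K=\eta NR$. Then $\Pr(x\in\Gamma)\le1/(NR)<1/(32K)$. Let $|X|\le2^{10}K^2=(\eta/4)|\mathbb F|$, and let $Y_k$ count the entries of item $k$ that lie in $X$. It suffices to bound $\Pr(\sum_kY_k\ge K)$.

If $R=1$, this probability is at most $\binom N{\eta N}(\eta/4)^{\eta N}\le(e/4)^{\eta N}\le2^{-D}$.

Let $R\ge2^{58}$. The mean and variance of $Y_k$ are at most $\eta R/4$. Chebyshev's inequality gives $\Pr(Y_k>\eta R/2)\le4/(\eta R)$. Since $Y_k\le R$, the sum reaches $K$ only if at least $\eta N/2$ items exceed $\eta R/2$. By independence, this has probability at most

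$$\binom N{\eta N/2}\Big(\frac4{\eta R}\Big)^{\eta N/2}\le\Big(\frac{8e}{\eta^2R}\Big)^{\eta N/2}\le R^{-\eta N/4}\le2^{-D}.$$

Finally, $(2+\log|\mathbb F|)/D\le2^{16}(1+\log N)/N\le1/12$. $\square$

## B Supplementary materials for Section 3

### B.1 The proof of Lemma 3.1

We use two standard properties of protocols with independent inputs. Given any prefix of the transcript, $A$ and $B$ remain independent. A message from one party leaves the posterior of the other party's input unchanged.

**The lists.** Put $\theta=1/(32K)$. We build disjoint lists $X_A,X_B$, initially empty, as functions of the transcript prefix. Alice is *open* when her current list satisfies $|\Gamma\cap X_A|<K$. Bob is open when $|\Gamma'\cap X_B|<K$.

After each message of Alice, repeat the following while possible. Take the first element $y$ on neither list such that

$$\Pr(y\in\Gamma\text{ and Alice is open}\mid\text{prefix})\ge\theta,$$

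and append it to $X_A$. Treat Bob's messages symmetrically.

After a message has been processed, this conditional probability is below $\theta$ for every unlisted $y$ and for both parties. This holds initially by evasiveness. The rule restores it for the speaker, while the other party's list and posterior do not change.

**The lists are short.** Call an insertion of $y$ into $X_A$ a *hit* if $y\in\Gamma$ and Alice was open just before it. There are at most $K$ hits. Each insertion is a hit with probability at least $\theta$ given the current prefix. Summing over all possible insertions gives $\theta\,\mathbb E|X_A|\le K$, so the final list satisfies

$$\Pr(|X_A|>2^{10}K^2)\le1/32.$$

The final list is a function of $M$. Apply evasiveness and Lemma A.1 to the event $\{|X_A|\le2^{10}K^2,\ |\Gamma\cap X_A|\ge K\}$. We get

$$\Pr(\text{Alice is not open at the end})\le\frac1{32}+\frac{I(A;M)+1}D .\tag{5}$$

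The same bound holds for Bob, with $I(B;M)$.

**Listed elements are rarely common.** Call a hit of Alice *double* if also $y\in\Gamma'$ and Bob is open at that time. Given the prefix, this extra event depends only on $B$. It has probability below $\theta$, because $y$ was unlisted. By conditional independence, Alice's expected number of double hits is at most $\theta K=1/32$. The same holds for Bob.

Suppose $x\in\Gamma\cap\Gamma'$ and both parties are open at the end, hence at all times. If $x$ is listed, a double hit occurred. The case of an unlisted $x$ has probability at most $\theta$. Together with (5),

$$\Pr(x\in\Gamma\cap\Gamma')\le\frac5{32}+\frac{I(A;M)+I(B;M)+2}D .$$

Independence of the inputs gives $I(A;M)+I(B;M)\le I(A,B;M)$. $\square$

### B.2 The proof of Proposition 3.3

Fix a step $t$. Let $\mathcal H$ consist of all seeds, everything before step $t$, and the current state apart from its fresh symbols. Condition on a value of $\mathcal H$. The fresh symbols keep their product law, and the messages and actions of the step are deterministic functions of them.

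For a block $k$, let $A_k,B_k$ be the fresh symbols of its two segments. Let $\psi_k$ be the probability that its guess lies in $\Gamma_t\cap\Gamma'_t$.

**One cut.** Assign every agent to Alice or Bob, and let $M$ be the messages on edges that cross this cut. Ordering each round so that Alice speaks first makes $M$ a two-party transcript.

Call block $k$ *separated* if Alice holds its whole left segment and Bob its whole right segment. For such a block, all other fresh symbols act as private randomness. Alice can append the guess to $M$, which adds at most $\log|\mathbb F|$ to the information. Lemmas 3.1 and A.2 give

$$I(A_k,B_k;M)\ge D(\psi_k-1/4)\quad\text{for every separated block}.\tag{6}$$

The inputs of different blocks are independent, so

$$\sum_kI(A_k,B_k;M)\le H(M)\le\sum_{e\text{ crossing}}H(M_{e,t}).\tag{7}$$

**A random cut.** Draw the partition of Definition 2.3 with $\kappa=4\chi h$, and give each cluster to Alice or Bob by a fair coin. Each edge crosses with probability at most $1/(8h)$.

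With probability at least $1/2$, the partition cuts neither segment of a given block. The two segments are more than $2\kappa$ apart, because the block is a shortest path. They therefore lie in different clusters. So each block is separated with probability at least $1/8$.

Average (6) and (7) over the cut, using that information is nonnegative. Then average over $\mathcal H$, and let $\psi_k$ now denote the unconditional probability. This gives

$$D\sum_k(\psi_k-1/4)\le\frac1h\sum_eH(M_{e,t}\mid\mathcal H).$$

Each entropy on the right is at most the corresponding term of (1).

There are at least $n/(40\chi h)$ blocks. Thus the average of $\psi_k$ over blocks and discounted time is at most $1/4+40\chi b(\pi)/D\le1/3$. By Lemma A.2, the event in (3) has average probability at least $1/2-1/3=1/6$. The claim follows from (3). $\square$

### B.3 The proof of Proposition 3.4(i)

Agents outside blocks have one state, one action and zero loss. Each block agent has an *alarm* bit in its state, initially 0, and its loss equals that bit. Fix $T\subset\mathbb F$ of size $R$. A segment agent has a uniform fresh symbol $(\xi_0,\xi_1)\in\mathbb F^2$, which gives the item $(\xi_0+\xi_1v)_{v\in T}$.

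Block agent $i$ plays an element $x^i\in\mathbb F$ and a flag $y^i\in\{0,1\}$. Write $i-1$ for its predecessor in the block. The agent is *faulty* if it breaks one of these rules.

- Unless it is first in the block, $x^i=x^{i-1}$.
- In a segment, $y^i=1$ exactly when $y^{i-1}=1$ or $x^i$ is an entry of its item. The first agent of a segment reads $y^{i-1}$ as 0.
- The last agent of a segment has $y^i=1$.

The next alarm is 1 with probability $p$ if the agent is faulty, and is 0 otherwise. Hence $W^{ii},W^{i,i-1}\le p$ and all other entries vanish. So Assumption 2.2 holds.

The guess is the element played by the first agent of the block. If no agent is faulty, it lies in $\Gamma_t\cap\Gamma'_t$.

When the intersection is nonempty, $\pi^\circ$ plays a common element with correct flags and has no fault. Otherwise it plays an element of $\Gamma'_t$ on the right segment and an element of $\Gamma_t$ elsewhere. It then has exactly one fault, and every policy has at least one. Each fault at step $t$ adds $p$ to the expected loss at step $t+1$. This gives (3) with $u=\gamma p$. $\square$

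### B.4 The proof of Proposition 3.4(ii)

Set $\alpha=p/(24w^4)$ and $\tau=\gamma p/(6w^2)$. Agents outside blocks are again trivial.

**States.** A block agent has a uniform fresh bit $\xi$, an alarm bit, and a *signal* in $\{\varnothing,0,1\}$. Initially alarms are 0 and signals are $\varnothing$. Split each segment into $N$ groups of $w$ consecutive agents. The fresh bits of a group form a uniform word in $\{0,1\}^w\cong\mathbb F$, which is its item.

At position $k\in\{1,\dots,w\}$ of a group, a bit $\xi$ has *value* $2k+\xi$ in the left segment and $2k+1-\xi$ in the right. Values are at most $3w$.

**Actions.** Each block agent plays a sign $y^i\in\{-1,1\}$. It has a *break* if its sign differs from its predecessor's.

Each segment agent also plays a label in $\{0,1,2\}$ and is *selected* if the label is 1. It has a *fault* if it violates one of these rules.

- At the first agent of a group, the pair (previous label, own label) is $(0,0)$, $(0,1)$, $(1,2)$ or $(2,2)$. At the start of a segment, the previous label is read as 0.
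- At other agents, the label equals the previous label.
- The last label of a segment is not 0.

In a fault-free segment, exactly one whole group is selected, and any group can be. There is always a fault between selected agents of different groups in a segment. So a block with $f$ faults has at most $w(2+f)$ selected agents.

**Dynamics.** The next alarm is 1 with probability $p(\mathbf 1\{\text{fault}\}+\mathbf 1\{\text{break}\})$. Independently, a selected agent *fires* with probability $\alpha$, and its next signal is then its current fresh bit. All other next signals are $\varnothing$. Thus $W^{ii}\le3p$, $W^{i,i-1}\le2p$, and all other entries vanish. The weighted row sums are at most $5pe^\beta\le\zeta$.

**Losses.** Let $\nu^i$ be the value of the signal in the left segment, minus that value in the right segment, and 0 in all other cases. A selected agent at position $k$, whose fresh bit has value $v$, pays the fee

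$$\varphi^i=\big(\alpha-\alpha^2(2w-2k+1)\big)v\ge0.$$

Other agents have $\varphi^i=0$. Define

$$\ell^i=\tfrac14\big(1+\text{alarm}^i+\gamma\tau\varphi^i-\tau y^i\nu^i\big)\in[0,1].$$

Let $f_t$ and $g_t$ count the faults and breaks of a block at step $t$. Define the block's *score* by

$$\Sigma_t=-\gamma pf_t-\gamma\tau\sum_i\varphi^i_t+\gamma\Big(\tau\sum_iy^i_{t+1}\nu^i_{t+1}-\gamma p\,g_{t+1}\Big).\tag{8}$$

Regrouping the discounted sum over the block gives

$$4\sum_iL^i(\pi)=10\chi h+(1-\gamma)\gamma p\,\mathbb Eg_0-\langle\Sigma_t\rangle .\tag{9}$$

We now bound the expected score, given everything up to the actions of step $t$.

**Selections with faults.** If $f_t\ge1$, at most $3wf_t$ agents are selected. The expected score is then at most $-\gamma pf_t+9\gamma\tau\alpha w^2f_t<0$.

**Fault-free selections.** Let $v_k,v'_k$ be the values in the two selected groups. Let $Q$ be the number of positions where their words agree. Let $X,Y$ be the total values that fire on the left and on the right.

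The best constant sign makes the bracket in (8) equal to $\tau|X-Y|$. Any nonconstant choice makes it at most $6w^2\tau-\gamma p=0$. The largest expected score is therefore $\gamma\tau(\mathbb E|X-Y|-\sum_i\varphi^i)$.

Let $Z$ be the sum of $\min(v_k,v'_{k'})$ over all pairs of a firing left agent $k$ and a firing right agent $k'$. By subadditivity, $\min(X,Y)\le Z$, with equality unless at least three agents fire. Hence

$$0\le\mathbb EZ-\mathbb E\min(X,Y)\le w^2\cdot3w\cdot\alpha^2\cdot2w\alpha\le\alpha^2/4 .$$

For $k\ne k'$, the minimum is the value at the smaller position. For $k=k'$, the difference $|v_k-v'_k|$ is 1 if the bits agree and 0 otherwise. Therefore

$$2\,\mathbb EZ=\alpha^2\Big(\sum_k(2w-2k+1)(v_k+v'_k)-Q\Big).$$

Now use $|X-Y|=X+Y-2\min(X,Y)$ and $\mathbb E(X+Y)=\alpha\sum_k(v_k+v'_k)$. The terms linear in the values cancel against the fees. So the largest expected score lies in

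$$\big[\gamma\tau\alpha^2Q,\ \gamma\tau\alpha^2(Q+\tfrac12)\big].\tag{10}$$

**The reference policy.** Let $\pi^\circ$ choose the fault-free selection with the largest expected score, and the best constant sign for the current signals. It has $g_0=0$. For every value of the fresh bits, no policy has a larger expected score.

Let the guess be the word of the first left group containing a selected agent, or the first word if there is none. Suppose $\Gamma_t\cap\Gamma'_t\ne\emptyset$. By (10), $\pi^\circ$ has expected score at least $\gamma\tau\alpha^2w$. A policy whose guess is outside the intersection either has a fault or has $Q\le w-1$. Its expected score is at most $\gamma\tau\alpha^2(w-\frac12)$.

By (9), inequality (3) holds with $u=\gamma\tau\alpha^2/8=\gamma^2p^3/(27648\,w^{10})$. $\square$

### B.5 The proof of Proposition 3.5

**One objective.** Let $\mu$ be any centralized policy. Let $\ell^i(z^i)\in[0,\lambda^i]$ be losses with $\sum_i\lambda^i=1$, and write $L=\sum_iL^i$. We show that some leader policy $\pi$ of radius $\kappa$ satisfies

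$$L(\pi)\le L(\mu)+\delta.\tag{11}$$

Fix a partition, and let $\pi$ use the minimizers in (4). The maximum in (4) covers every behavior of the other clusters. Iterating (4) along the real trajectory gives

$$\sum_{i\in S}L^i(\pi)\le\mathbb EV_S(s_{S,0}).\tag{12}$$

Let $z^*_{-S}(z_S)$ be a maximizer in (4). Consider the auxiliary decision process on $S$ with kernel $\prod_{i\in S}P^i(\cdot\mid z_S,z^*_{-S}(z_S))$. Equation (4) is its ordinary Bellman equation. So every way of controlling it has discounted loss at least $\mathbb EV_S(s_{S,0})$.

We control it by coupling it to a copy $\hat{\mathbf z}_t$ of the full system run under $\mu$.

- Start from $s_{S,0}=\hat s_{S,0}$, and always play $a_{S,t}=\hat a_{S,t}$.
- Independently for each $i\in S$, draw $(s^i_{t+1},\hat s^i_{t+1})$ from a maximal coupling of the two transition laws.
- Draw the remaining coordinates of $\hat{\mathbf s}_{t+1}$ independently from their own laws.

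Given the joint past, each process has its correct kernel. The policy $\mu$ sees only the copy. The two processes take identical actions on $S$, so the sensitivity of $\mu$ plays no role.

Let $\Delta^i_t=\Pr(s^i_t\ne\hat s^i_t)$ in the coupling for the cluster $S$ containing $i$. Then $\Delta^i_0=0$. Changing one coordinate at a time in $P^i$ gives

$$\Delta^i_{t+1}\le\sum_{j\in S}W^{ij}\Delta^j_t+\sum_{j\notin S}W^{ij}.$$

Now average over the random partition. Agents $i,j$ lie in different clusters with probability at most $\chi d(i,j)/\kappa$. Assumption 2.2 gives $\sum_jW^{ij}\le\zeta$ and $\sum_jW^{ij}d(i,j)\le\zeta/\beta$. So $\bar\Delta_t=\max_i\mathbb E\Delta^i_t$ satisfies

$$\bar\Delta_{t+1}\le\zeta\bar\Delta_t+\frac{\chi\zeta}{\beta\kappa},\qquad\text{and hence}\qquad(1-\gamma)\sum_t\gamma^t\bar\Delta_t\le\frac{\gamma}{1-\gamma\zeta}\cdot\frac{\chi\zeta}{\beta\kappa}=\delta .$$

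At step $t$, the expected losses of agent $i$ in the two processes differ by at most $\lambda^i\Delta^i_t$. With (12), this proves (11) on average over partitions, and so for at least one partition.

**All objectives.** Let $F(\pi)$ be the vector whose coordinates are $1-J(\pi)$ and all the $J^i_j(\pi)$. Every convex combination of these coordinates is an objective $L$ of the form above. There are finitely many leader policies. By (11) and the minimax theorem, some distribution $\bar\pi$ over leader policies of radius $\kappa$ satisfies $F(\bar\pi)\le F(\mu)+\delta$ in every coordinate.

Let $\mu$ follow the policy of Assumption 2.1 with probability $\delta/\sigma$, and an optimal safe policy otherwise. Then $J^i_j(\mu)\le c^i_j-\delta$ and $J(\mu)\ge J^*-\delta/\sigma$. So $\bar\pi$ is safe and $J(\bar\pi)\ge J^*-2\delta/\sigma$.

In Algorithm 1, each state and each action crosses at most $\kappa$ links. The seed fixes the schedule, so no addresses are sent. The total is at most $2\kappa n\lceil\log q\rceil$ bits per step. $\square$

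### B.6 The proof of Theorem 3.6

**Upper bound.** Apply Proposition 3.5 with $\kappa=\lceil2\gamma\zeta\chi\Lambda/(\beta(1-\gamma\zeta))\rceil$, so that $\delta\le\sigma\varepsilon/2$.

**From losses to safety constraints.** Take an intersection game. Give every agent one more action bit $o^i$, which does not affect the dynamics. Set

$$r^i=o^i,\qquad C^i=\tfrac12\ell^i+\sigma o^i,\qquad c^i=\tfrac12L^i(\pi^\circ)+\sigma .$$

Playing $\pi^\circ$ with all $o^i=0$ verifies Assumption 2.1. Playing it with all $o^i=1$ is safe, so $J^*=1$.

Averaging the constraints over agents shows that every safe $\varepsilon$-optimal protocol satisfies

$$\frac1n\sum_i\big(L^i(\pi)-L^i(\pi^\circ)\big)\le2\sigma\big(1-J(\pi)\big)\le2/\Lambda .$$

By Proposition 3.3, such a protocol has

$$b(\pi)>\frac{D}{480\chi}\qquad\text{whenever}\qquad h<\frac{u\Lambda}{480\chi}.\tag{13}$$

Since $u\le1$, this condition on $h$ also gives $10\chi h\le\Lambda\le m$, as Proposition 3.4 requires.

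**Large alphabets.** Let $N$ be the largest power of two at most $\gamma p\Lambda/(500\chi)$. Let $R$ be the largest power of two at most $q^{1/8}/2$. For $\Lambda_0$ large enough, $N\ge2^{25}$, $R\ge2^{58}$ and $\log(2R)\ge(\log q)/9$.

Since $N\le\Lambda\le q^{1/8}$, both $2(NR)^4$ and $4(NR)^2$ are at most $q$. Proposition 3.4(i), (2) and (13) give $b(\pi)\ge c\Lambda\log q$.

**Twelve states and actions.** Let $R=1$, and let $N$ be the largest power of two with

$$N(2\log N)^{11}\le\frac{\gamma^2p^3\Lambda}{2^{24}\chi}.$$

For $\Lambda_0$ large enough, $N\ge2^{25}$ and $N=\Omega(\Lambda/\log^{11}\Lambda)$. With the added bit, the game of Proposition 3.4(ii) has at most 12 states and 12 actions per agent. The condition in (13) holds because $480\cdot27648<2^{24}$. Hence $b(\pi)\ge c\Lambda/\log^{11}\Lambda$. $\square$

## C The discussion of limitations

1) The results concern execution. The upper bound assumes a known model and a shared seed, and gives no efficient planning algorithm or guarantee during training.

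2) Safety is in expectation, as in [1], and the expectation includes the seed. The team reward is an average of local rewards, as in [3, 4], whereas [1] writes a general joint reward.

3) The lower bounds are worst-case statements. Additional structure, such as that assumed in [5], may reduce the cost. We have not optimized the constants, which are large.

4) For fixed alphabets, a factor $\log^{11}\Lambda$ remains between the upper and lower bounds.
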